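# A Randomized Variable Metric Algorithm Beating the 1/ε Evaluation Bound for Sparse Monotone Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the inclusion $0\in Kx+Gx$ in $\mathbb R^m$, where $K$ is maximally monotone and $G$ is monotone and Lipschitzian, with a known sparsity pattern having at most $d$ entries in each row and column. No differentiability is assumed, and $G$ need not be a sum of monotone operators in few variables. For fixed $d$, we construct a randomized variable metric algorithm whose expected relative residual is at most $\varepsilon$ after $O(\varepsilon^{-1+1/(9d+1)}\log^4(2m/\varepsilon))$ evaluations of $G$ on average. Thus the bound $1/\varepsilon$, which is optimal for deterministic methods without sparsity, is beaten for every fixed $d$, up to logarithms of the dimension. The remaining work, including the resolvents of $K$, is polynomial and is not counted. For $d\ge10$ and a suitable known operator $K$, every randomized algorithm needs $\Omega(\varepsilon^{-1+8/(d-1)})$ evaluations. The optimal exponent for this problem is therefore $1-\Theta(1/d)$. We give applications to sparse nonexpansive operators and to coupled systems of primal-dual inclusions.

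**Keywords** monotone inclusion · coupled system · operator splitting · variable metric · sparsity · oracle complexity

**Mathematics Subject Classification** 47H05 · 47J25 · 65K15 · 90C25 · 90C60

## 1 Introduction

Monotone inclusions model equilibria, discretized partial differential equations and image recovery problems [1–3]. Primal-dual splitting methods [4, 5] solve them by activating each operator separately. In [6], Vũ extended this approach to systems in which both the primal and the dual variables are coupled by jointly cocoercive operators. His algorithm, which rests on [7], accepts a new metric at each iteration, and his paper ends by asking how these metrics should be chosen in image processing. Fixed diagonal metrics are constructed in [8], and learned metrics are studied in [9, 10].

A basic form of this question is whether metrics learned during the iterations can improve the worst-case order of convergence. With a fixed metric, anchored methods reach a residual $\varepsilon$ in $O(1/\varepsilon)$ evaluations [11, 12]. For general operators in large dimension, no deterministic method does better [13–15]. However, the operators of image processing, of networks and of discretized equations are often *sparse*: each output depends on a few known inputs. The lower bounds against general algorithms use dense rotations, and so they do not cover such operators.

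Sparsity has long been used to build metrics. A sparse Jacobian can be estimated with a few evaluations [16], and it can be updated by secant formulas [17]. Global rates better than $1/\varepsilon$ are known for Newton and quasi-Newton methods when the Jacobian is Lipschitz continuous [18–20]. This assumption fails for most operators built from projections or proximity operators. Cutting plane methods [21] need no smoothness, but their number of evaluations grows polynomially with the dimension. The closest result known to us is that of Dong, Jiang, Lee, Padmanabhan and Ye [22]. They minimize a sum of nonsmooth functions of few variables with a nearly linear total number of sequential calls to the individual terms. Each term must be convex by itself. In the systems of [1, 6], only the coupling as a whole is monotone.

We show that sparsity and joint monotonicity suffice. For every fixed sparsity level $d$, a randomized algorithm reaches an expected residual of order $n^{-1-1/(9d)}$ with $n$ evaluations on average, up to logarithms of $n$ and of the dimension. To our knowledge, this is the first such improvement of the order $1/n$ for nonsmooth sparse monotone operators. The result concerns the number of evaluations. The auxiliary computations are polynomial but heavy, and we do not claim a gain in running time.

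The idea is as follows. Either the monotonicity inequality between an iterate and the solution has a large slack, or the operator is nearly affine on the segment joining them. In the second case, the solution lies close to the tangent plane of each smoothed component. The metric can therefore be increased across these planes, and the slack pays for the increase. Each component lives in dimension at most $d$, so this can be needed only a limited number of times.

Section 2 contains the problem and three lemmas. The algorithm and the main theorem are in Section 3, and the lower bound is in Section 4. Section 5 treats fixed point problems and coupled systems.

## 2 Problem Formulation and Technical Results

### 2.1 Problem Formulation

**Definition 2.1** An operator $G=(G_k)_{1\le k\le m}\colon\mathbb R^m\to\mathbb R^m$ is *$d$-sparse* if there are nonempty sets $I_k\subset\{1,\dots,m\}$ and functions $f_k\colon\mathbb R^{I_k}\to\mathbb R$ such that $G_k(\mathbf x)=f_k(\mathbf x_{I_k})$, each $I_k$ has at most $d$ elements, and each index belongs to at most $d$ of these sets. The family $(I_k)$ is the *pattern* of $G$.

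**Problem 2.1** Let $\ell,R\in\,]0,+\infty[$. Let $K\colon\mathbb R^m\rightrightarrows\mathbb R^m$ be maximally monotone, and let $G$ be monotone, $\ell$-Lipschitzian and $d$-sparse. Suppose that the inclusion
$$0\in K\bar{\mathbf x}+G\bar{\mathbf x}\tag{1}$$
has a solution of norm at most $R$. The numbers $\ell$ and $R$, the pattern of $G$ and the resolvents of $K$ are available. The operator $G$ is known only through *evaluations* $\mathbf x\mapsto G\mathbf x$. The problem is to solve (1) approximately with few evaluations.

When $K=0$, this is the usual black-box model for monotone equations, with the pattern as the only additional information.

**Notation and background.** We follow [2]. The scalar product is $\langle\cdot\mid\cdot\rangle$, the resolvent of $K$ is $J_K=(\mathrm{Id}+K)^{-1}$, and $P_X$ is the projector onto a closed convex set $X$. Vectors of $\mathbb R^m$ are bold and their norm is $\|\cdot\|$. The Euclidean norm on the small spaces is $|\cdot|$. Expectation is denoted by $\mathsf E$. The letter $C$ denotes positive constants that depend only on $d$ and may change from line to line. We set
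$$q(\mathbf x,\mathbf y):=\langle G\mathbf x-G\mathbf y\mid\mathbf x-\mathbf y\rangle\ge0 .$$

### 2.2 Technical Results

The first lemma says that $G$ is nearly affine on a segment on which $q$ is small. The identity in its proof is the transportation formula of [23].

**Lemma 2.1** *Let $G$ be monotone and $1$-Lipschitzian, let $\mathbf y,\mathbf z\in\mathbb R^m$ and let $s\in[0,1]$. Then*
$$\|G((1-s)\mathbf y+s\mathbf z)-(1-s)G\mathbf y-sG\mathbf z\|^2\le4s\,q(\mathbf y,\mathbf z).$$

*Proof.* Set $\mathbf y_s=(1-s)\mathbf y+s\mathbf z$, $\mathbf g=(1-s)G\mathbf y+sG\mathbf z$ and $\mathbf u=G\mathbf y_s-\mathbf g$. For every $\mathbf x$,
$$0\le(1-s)q(\mathbf x,\mathbf y)+s\,q(\mathbf x,\mathbf z)=\langle G\mathbf x-\mathbf g\mid\mathbf x-\mathbf y_s\rangle+s(1-s)q(\mathbf y,\mathbf z).$$
For $\mathbf x=\mathbf y_s-\mathbf u/2$, the scalar product is at most $\|\mathbf u\|^2/4-\|\mathbf u\|^2/2$. □

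**Lemma 2.2** *Let $1\le d'\le d$, let $f\colon\mathbb R^{d'}\to\mathbb R$ be $1$-Lipschitzian, let $t>0$ and let $\lambda\in\,]0,1]$. Let $f^t(x)$ be the mean of $f$ over the ball with center $x$ and radius $t$. Then the following hold.*

(a) *$|f^t-f|\le t$, $|\nabla f^t|\le1$, and $\nabla f^t$ is $(d/t)$-Lipschitzian.*

(b) *For every $x$, one can compute from $2\lceil(12d/\lambda)^2\rceil$ values of $f$ a random vector $g$ such that $|g|\le1$ and $\mathsf E|g-\nabla f^t(x)|^2\le(\lambda/12)^2$.*

*Proof.* The first two bounds in (a) are immediate. As in [24], the divergence theorem gives
$$\nabla f^t(x)=\mathsf E\Big[\frac{d'}{2t}\big(f(x+tv)-f(x-tv)\big)v\Big],$$
with $v$ uniform on the unit sphere. This yields the Lipschitz bound. The vector in brackets has norm at most $d$. For (b), average $\lceil(12d/\lambda)^2\rceil$ independent copies of it and project the result onto the unit ball. □

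The last lemma is the grouping device of [16].

**Lemma 2.3** *The indices $k$ can be divided into $d^2$ classes, possibly empty, such that the sets $I_k$ in each class are pairwise disjoint. Hence, given arbitrary points $x_k\in\mathbb R^{I_k}$, all the values $f_k(x_k)$ are obtained from $d^2$ evaluations of $G$.*

*Proof.* Each $I_k$ meets at most $d(d-1)$ other sets, so a greedy coloring works. □

## 3 Algorithm and Convergence

The method is a sequence of cycles, and we describe one of them. By scaling, we take $\ell=R=1$. We translate the starting point of the cycle to the origin and move the constant $G0$ into $K$. We may therefore assume that
$$G0=0,\qquad 0\in X,\qquad\bar{\mathbf x}\in X,\qquad\text{where }X\text{ is a known closed ball of radius }1.\tag{2}$$
Each $f_k$ is then $1$-Lipschitzian and vanishes at $0$. The parameters are $\lambda\in\,]0,1]$ and two positive integers $N$ and $\Lambda$ such that
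$$\tau:=2^{-\Lambda}\le\min\Big\{\frac1N,\frac{\lambda^2}{192m}\Big\}.\tag{3}$$
We also use a constant $\kappa$ that depends only on $d$ and is fixed in Lemma 3.1.

Set $\mathcal R=\{2^{1-j}:0\le j\le\Lambda\}$. To each component $k$ and each radius $r\in\mathcal R$ we attach the following rule. It predicts $f_k$ and maintains a local metric.

**Algorithm 3.1 (local rule $(k,r)$)** Write $f=f_k$. Let $\bar f$ be a known function such that $|\bar f(x)-f(x)|\le\lambda^9r$ whenever $|x|\le r$. Set $x_0=0$, $\zeta_0=0$, $u_0=0$, $\pi_0=0$, and $\Psi_0=\Psi_1=\frac\lambda2|\cdot|^2$ on $\mathbb R^{I_k}\times\mathbb R$. Each $\Psi_i$ will be quadratic, and $M_i$ denotes its Hessian. At its $i$th call, the rule receives a point $x_i$ with $r/2<|x_i|\le r$.

(i) *Response.*

1. Set $\zeta_i:=\operatorname{argmin}\Psi_i(x_i,\cdot)$, $u_i:=(x_i,\zeta_i)$ and $(\pi_i,0):=\nabla\Psi_i(u_i)$.
2. The *prediction* $\tilde f_i$ is the projection of $f(x_{i-1})+\zeta_i-\zeta_{i-1}$ onto $[\bar f(x_i)-\lambda^9r,\ \bar f(x_i)+\lambda^9r]$.
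3. The *proximal term* is $b_i:=\pi_i-\pi_{i-1}$ if $i\ge2$, and $b_1:=\pi_1+\kappa\lambda\Lambda^2x_1$.

(ii) *Comparison.* Once $f(x_i)$ is known, set
$$e_i:=|f(x_i)-\tilde f_i|,\qquad\delta_i:=|u_i-u_{i-1}|,\qquad\Delta_i:=\langle M_i(u_i-u_{i-1})\mid u_i-u_{i-1}\rangle .$$
The call is *critical* if $e_i^2>\max\{\tau^2,\lambda\Delta_i/8\}$. In this case, set
$$t_i:=\frac{\lambda\delta_i}{12},\qquad\omega_i:=\frac{\lambda^4\delta_i}{1200\Lambda r}.$$

(iii) *Update.* Some critical calls are *tested*, as specified in Algorithm 3.2. For a tested call, do the following.

1. Draw $p_i$ uniformly on the segment $[x_{i-1},x_i]$.
2. Compute an estimate $g_i$ of $\nabla f^{t_i}(p_i)$ by Lemma 2.2(b), and set $l_i(x):=f(x_i)+\langle g_i\mid x-x_i\rangle$.
3. Set $\Psi_{i+1}(x,\zeta):=\Psi_i(x,\zeta)+\frac{\omega_i}2(l_i(x)-\zeta)^2$.
4. Draw $v_i$ uniformly in the unit ball, independently of the rest, and set $\xi_i:=p_i+t_iv_i-x_i$.

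For every other call, set $\Psi_{i+1}:=\Psi_i$ and $\xi_i:=0$.

A point $\mathbf x\in X$ *activates* the rule $(k,r)$ if $r/2<|\mathbf x_{I_k}|\le r$. For each $k$, exactly one rule is activated, unless $|\mathbf x_{I_k}|\le\tau$. Responses require no evaluation of $G$. They can thus be computed at trial points, without making a call or changing the state of any rule.

Given the states at the start of iteration $n$, we define two maps on $X$. The $k$th coordinate of $\tilde G_n(\mathbf x)$ is the prediction of the rule that $\mathbf x$ activates for component $k$, or $0$ if there is none. The vector $\mathbf b_n(\mathbf x)$ is the sum of the proximal terms of the activated rules, each extended by zero to $\mathbb R^m$.

**Algorithm 3.2 (one cycle)** For every $k$ and $r$, evaluate $f_k$ on a $\lambda^9r$-net of the ball of radius $r$, and define $\bar f$ by the value at a nearest point of the net. Set $\mathbf w_1=0$ and $\eta=\tau^3$. For $n=1,\dots,N$, iterate as follows.

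1. Set $Y_n(\mathbf x):=\tilde G_n(\mathbf x)+\mathbf b_n(\mathbf x)+\lambda(\mathbf x-\mathbf w_n)$. Starting from $\mathbf y^0=0$, compute
$$\mathbf y^{j+1}:=P_XJ_{\eta K}\big(\mathbf y^j-\eta Y_n(\mathbf y^j)\big)\qquad(0\le j<\tau^{-4}).$$
Set $\mathbf x_n:=\mathbf y^j$, with $j$ drawn uniformly in $\{0,\dots,\tau^{-4}-1\}$.
2. Evaluate $G\mathbf x_n$, and call the rules activated by $\mathbf x_n$.
3. With probability $\lambda^2$, draw one of the $d^2$ classes of Lemma 2.3 uniformly, and test all the critical calls in this class. Let $\boldsymbol\xi_n$ be the sum of the resulting vectors $\xi_i$, extended by zero. If no call is tested, $\boldsymbol\xi_n=0$.
4. Set
$$\mathbf g_n:=\tfrac12\big(G(\mathbf x_n+\boldsymbol\xi_n)+G(\mathbf x_n-\boldsymbol\xi_n)\big),\qquad\mathbf e_n:=\mathbf g_n-\tilde G_n(\mathbf x_n),\qquad\mathbf w_{n+1}:=\mathbf x_n-\mathbf e_n/\lambda .$$

Return $\mathbf x^+:=\frac1N\sum_{n=1}^N\mathbf x_n$.

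**Remark 3.1**

(a) If $i\ge2$ and $\Psi_i=\Psi_{i-1}$, then $b_i=H_i(x_i-x_{i-1})$, where $H_i$ is the Hessian of $\min_\zeta\Psi_i(\cdot,\zeta)$. This is a proximal term in the local metric $H_i$. Part (iii) of Algorithm 3.1 is the rule that chooses this metric.

(b) Step 4 corrects a predicted forward step by its observed error, as in optimistic and forward-reflected-backward methods [25, 26]. The determinant argument used below comes from the online Newton method [27].

(c) Each net needs at most $(3\lambda^{-9})^d$ points. The tests of one iteration involve disjoint sets $I_k$, so together they cost at most $C\lambda^{-2}$ evaluations. The expected number of evaluations in a cycle is therefore at most
$$C(\Lambda\lambda^{-9d}+N).\tag{4}$$

Our main result is the following.

**Theorem 3.1** *In Problem 2.1, set $\alpha=1-1/(9d+1)$ and let $\varepsilon\in\,]0,1]$. Then the following hold.*

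(a) *Suppose that $K$ is $\gamma\ell$-strongly monotone for a known $\gamma\in\,]0,1]$. Then repeated cycles of Algorithm 3.2 produce a random point $\mathbf x$ with $\mathsf E\|\mathbf x-\bar{\mathbf x}\|^2\le\varepsilon^2R^2$. The expected number of evaluations of $G$ is at most*
$$C\gamma^{-\alpha}\log^4\frac{2m}{\gamma\varepsilon}.$$

(b) *In general, one can produce a random point $\mathbf p$ and a vector $\mathbf a\in K\mathbf p+G\mathbf p$ with $\mathsf E\|\mathbf a\|\le\varepsilon\ell R$. The expected number of evaluations of $G$ is at most*
$$C\varepsilon^{-\alpha}\log^4\frac{2m}{\varepsilon}.$$

*For fixed $d$, the numbers of arithmetic operations and of resolvents of $K$ are polynomial in $m$, $1/\varepsilon$ and, in* (a), *$1/\gamma$.*

The proof rests on an estimate for a single rule. Set $\mathcal S=\{2^{-j}:0\le j\le2\Lambda\}$. With $c=\bar{\mathbf x}_{I_k}$, define
$$D_k(y):=\sum_{s\in\mathcal S}\frac1s\Big(f_k((1-s)y+sc)-(1-s)f_k(y)-sf_k(c)\Big)^2 .$$
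Since $\mathcal S$ has at most $3\Lambda$ elements, Lemma 2.1 gives
$$(\forall\mathbf y\in\mathbb R^m)\qquad\sum_{k=1}^mD_k(\mathbf y_{I_k})\le12\Lambda\,q(\mathbf y,\bar{\mathbf x}).\tag{5}$$
This inequality distributes the joint monotonicity among the components in nonnegative shares.

**Lemma 3.1** *Assume (2) and (3). There is a choice of $\kappa$, depending only on $d$, such that every rule $(k,r)$ in Algorithm 3.2 satisfies*
$$\mathsf E\sum_i\Big(\langle b_i\mid c-x_i\rangle+\frac{e_i^2+2|\xi_i|^2-\tau^2}{\lambda}\Big)\le\frac1{24\Lambda}\,\mathsf E\sum_{i\ \mathrm{tested}}D_k(x_i+\xi_i)+C\lambda\Lambda^2|c|^2 .\tag{6}$$
*Here $c=\bar{\mathbf x}_{I_k}$, and $i$ runs over the calls of the rule.*

*Proof.* Let $\nu\le N$ be the number of calls, let $\theta$ be the probability that $\nu\ge1$, and set $\Omega=\sum_{i\ \mathrm{tested}}\omega_i$. Denote by $\mathcal D$ the first term on the right of (6). Until $\kappa$ is chosen in Step 5, the constants do not depend on it.

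*Step 1: elementary bounds.* The interval that defines $\tilde f_i$ contains $f(x_i)$. Hence
$$e_i\le2\lambda^9r\qquad\text{and}\qquad e_i\le|f(x_i)-f(x_{i-1})-\zeta_i+\zeta_{i-1}|\le\sqrt2\,\delta_i .\tag{7}$$
Since $\Delta_i\ge\lambda\delta_i^2$, every critical call satisfies
$$\frac\tau2\le\delta_i\le\frac{3e_i}\lambda\le6\lambda^8r,\qquad2\omega_i\le\lambda,\qquad|\xi_i|\le2\delta_i .\tag{8}$$
For a tested call, set $\hat g_i=(g_i,-1)$. Then $|\hat g_i|^2\le2$, and so
$$M_{i+1}=M_i+\omega_i\hat g_i\hat g_i^{\top}\preccurlyeq M_i+\lambda\,\mathrm{Id}\preccurlyeq2M_i .\tag{9}$$
Each $l_j$ is bounded by $3r$ on the ball of radius $r$, and $|l_j(0)|\le2r$. Moreover, $\zeta_i$ is a convex combination of $0$ and of the values $l_j(x_i)$ for the tested calls $j<i$. Therefore $|\zeta_i|\le3r$, and
$$|\pi_i|\le(\lambda+6\Omega)r,\qquad\Psi_i(0)\le2\Omega r^2 .\tag{10}$$

*Step 2: the total weight of the tests.* Condition on the past up to the decision to test call $i$. Since $p_i$ is uniform on the segment,
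$$\mathsf E\langle\nabla f^{t_i}(p_i)\mid x_i-x_{i-1}\rangle=f^{t_i}(x_i)-f^{t_i}(x_{i-1}).$$
By Lemma 2.2, (7) and (8),
$$\big|\mathsf E\langle\hat g_i\mid u_i-u_{i-1}\rangle\big|\ge e_i-2t_i-\frac{\lambda\delta_i}{12}=e_i-\frac{\lambda\delta_i}4\ge\frac{e_i}4 .$$
The Cauchy–Schwarz inequality for $M_i$ and Jensen's inequality then give
$$\mathsf E\langle M_i^{-1}\hat g_i\mid\hat g_i\rangle\ge\frac{e_i^2}{16\Delta_i}\ge\frac\lambda{128}.$$
Now $\det M_{i+1}/\det M_i=1+\omega_i\langle M_i^{-1}\hat g_i\mid\hat g_i\rangle$, and this number lies in $[1,2]$. Thus the conditional mean of $\log\det M_{i+1}-\log\det M_i$ is at least $\lambda\omega_i/256$. By (9), the total increase of $\log\det M_i$ is at most $(d+1)\log(1+N)$, and it is zero if $\nu=0$. Consequently,
$$\mathsf E\,\Omega\le C\Lambda\theta/\lambda .\tag{11}$$

*Step 3: the prediction errors.* A call that is not critical satisfies $(e_i^2-\tau^2)/\lambda\le\Delta_i/8$ and $\xi_i=0$. A critical call is tested with conditional probability $\lambda^2/d^2$. By (7) and (8), the conditional mean of $(e_i^2+2|\xi_i|^2)/\lambda$ for such a call is at most
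$$2\sqrt2\,\lambda^8r\delta_i+8\lambda\delta_i^2\le C\lambda^8r\delta_i\le C\lambda^4\Lambda r^2\omega_i .$$
We also have $\mathsf E\sum_{i\ \mathrm{critical}}\omega_i=d^2\lambda^{-2}\,\mathsf E\,\Omega$. Hence (11) yields
$$\mathsf E\sum_i\frac{e_i^2+2|\xi_i|^2-\tau^2}\lambda\le\frac18\,\mathsf E\sum_i\Delta_i+C\lambda\Lambda^2r^2\theta .\tag{12}$$

*Step 4: the cost of the metric.* Let $T_i(u)=\Psi_i(u_i)+\langle\nabla\Psi_i(u_i)\mid u-u_i\rangle$, so that $T_0=0$ and $T_i\le\Psi_i$. Set $z=(c,f(c))$. Since $T_i-T_{i-1}$ is affine with gradient $(\pi_i-\pi_{i-1},0)$,
$$T_i(z)-T_{i-1}(z)=\langle\pi_i-\pi_{i-1}\mid c-x_i\rangle+\Psi_i(u_i)-T_{i-1}(u_i).$$
Using $\Psi_i\ge\Psi_{i-1}$ and (9), we get
$$\Psi_i(u_i)-T_{i-1}(u_i)\ge\tfrac12\langle M_{i-1}(u_i-u_{i-1})\mid u_i-u_{i-1}\rangle\ge\Delta_i/4 .$$
Summation gives
$$\sum_i\langle\pi_i-\pi_{i-1}\mid c-x_i\rangle+\frac14\sum_i\Delta_i\le T_\nu(z).\tag{13}$$
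Set $\varrho=|c|+r\le4$. We claim that
$$\mathsf E\,T_\nu(z)\le\mathcal D+\lambda|c|^2+C\lambda^2\varrho^2\,\mathsf E\,\Omega .\tag{14}$$

Suppose first that $r\le\lambda^2|c|$. Then (10) gives
$$T_\nu(z)\le\Psi_\nu(0)+|\pi_\nu|\,|c|\le\lambda|c|^2+8\lambda^2|c|^2\Omega ,$$
which proves (14).

Suppose now that $r>\lambda^2|c|$, so that $\varrho\le2r/\lambda^2$. We have
$$T_\nu(z)\le\Psi_\nu(z)\le\lambda|c|^2+\sum_{i\ \mathrm{tested}}\frac{\omega_i}2\big(l_i(c)-f(c)\big)^2 .\tag{15}$$
Fix a tested call, condition as in Step 2, and write $t=t_i$. Let $s$ be the power of two such that $\lambda t/(2\varrho)<s\le\lambda t/\varrho$. By (3) and (8), $\tau^2\le\lambda^2\tau/192\le s\le1$. Thus $s\in\mathcal S$. Moreover,
$$s\ge\frac{\lambda^4\delta_i}{48r}\ge24\Lambda\omega_i .\tag{16}$$
Set $y=x_i+\xi_i=p_i+tv_i$ and
$$Z:=\frac{f(y+s(c-y))-f(y)}s+f(y)-f(c).$$
Then $sZ^2\le D_k(y)$. Replacing $c-y$ by $c-p_i$ in the quotient changes $Z$ by at most $t$. We average over $v_i$ and use Lemma 2.2(a), together with $|c-p_i|\le\varrho$. This gives
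$$\big|\mathsf E_{v_i}Z-\langle\nabla f^t(p_i)\mid c-p_i\rangle-f^t(p_i)+f(c)\big|\le t+\frac{sd\varrho^2}{2t}\le C\lambda\varrho .$$
Since $|p_i-x_i|\le\delta_i\le6\lambda\varrho$, it follows that
$$|l_i(c)-f(c)-\mathsf E_{v_i}Z|\le C\lambda\varrho+\varrho\,|g_i-\nabla f^t(p_i)| .$$
By Jensen's inequality, Lemma 2.2(b) and (16),
$$\frac{\omega_i}2\,\mathsf E\big(l_i(c)-f(c)\big)^2\le\omega_i\,\mathsf EZ^2+C\lambda^2\varrho^2\omega_i\le\frac{\mathsf E\,D_k(y)}{24\Lambda}+C\lambda^2\varrho^2\omega_i .$$
Inserting this in (15) proves (14).

*Step 5: conclusion.* By (11)–(14), there is a constant $C_1$, depending only on $d$, such that
$$\mathsf E\sum_i\Big(\langle\pi_i-\pi_{i-1}\mid c-x_i\rangle+\frac{e_i^2+2|\xi_i|^2-\tau^2}\lambda\Big)\le\mathcal D+C_1\lambda\Lambda^2\big(|c|^2+r^2\theta\big).$$
If $\nu\ge1$, the additional term in $b_1$ contributes
$$\kappa\lambda\Lambda^2\langle x_1\mid c-x_1\rangle\le\frac{\kappa\lambda\Lambda^2}2\Big(|c|^2-\frac{r^2}4\Big).$$
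The choice $\kappa=8C_1$ removes the term in $r^2\theta$ and gives (6). □

*Proof of Theorem 3.1.* We take $\ell=R=1$.

(a): Consider one cycle, normalized as in (2). By (8), $\Omega\le N$. It then follows from (7), (8) and (10) that every rule satisfies
$$|\tilde f_i|+|\xi_i|\le C|x_i|,\qquad|b_i|\le C(N+\Lambda^2)|x_i| .$$
The bounds on the responses also hold at trial points. Since $\sum_k|\mathbf x_{I_k}|^2\le4d$ on $X$, we obtain $\|\lambda\mathbf w_n\|\le C$ and $\|Y_n(\mathbf x)-G\bar{\mathbf x}\|\le C/\tau$ on $X$.

We have $\bar{\mathbf x}=J_{\eta K}(\bar{\mathbf x}-\eta G\bar{\mathbf x})$, and $J_{\eta K}$ is $(1+\eta\gamma)^{-1}$-Lipschitzian. Hence
$$(1+2\eta\gamma)\|\mathbf y^{j+1}-\bar{\mathbf x}\|^2\le\|\mathbf y^j-\bar{\mathbf x}\|^2-2\eta\langle Y_n(\mathbf y^j)-G\bar{\mathbf x}\mid\mathbf y^j-\bar{\mathbf x}\rangle+C\eta^2/\tau^2 .$$
We sum over $j$ and divide by $2\eta\tau^{-4}=2/\tau$. This gives
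$$\mathsf E\big[\gamma\|\mathbf x_n-\bar{\mathbf x}\|^2+\langle Y_n(\mathbf x_n)-G\bar{\mathbf x}\mid\mathbf x_n-\bar{\mathbf x}\rangle\big]\le C\tau .\tag{17}$$
No continuity or monotonicity of $Y_n$ is needed here. Next, set $q_n=q(\mathbf x_n+\boldsymbol\xi_n,\bar{\mathbf x})$. Then
$$\tfrac12q_n\le\tfrac12q_n+\tfrac12q(\mathbf x_n-\boldsymbol\xi_n,\bar{\mathbf x})\le\langle\mathbf g_n-G\bar{\mathbf x}\mid\mathbf x_n-\bar{\mathbf x}\rangle+\|\boldsymbol\xi_n\|^2 .\tag{18}$$
The definition of $\mathbf w_{n+1}$ yields
$$\langle\mathbf e_n-\lambda(\mathbf x_n-\mathbf w_n)\mid\mathbf x_n-\bar{\mathbf x}\rangle\le\frac\lambda2\|\mathbf w_n-\bar{\mathbf x}\|^2-\frac\lambda2\|\mathbf w_{n+1}-\bar{\mathbf x}\|^2+\frac{\|\mathbf e_n\|^2}{2\lambda}.\tag{19}$$
Furthermore,
$$\mathbf g_n-Y_n(\mathbf x_n)=\mathbf e_n-\lambda(\mathbf x_n-\mathbf w_n)-\mathbf b_n(\mathbf x_n),\qquad\|\mathbf e_n\|\le\|G\mathbf x_n-\tilde G_n(\mathbf x_n)\|+\|\boldsymbol\xi_n\| .$$
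Adding (17) and (18), using (19), and summing over $n$, we obtain
$$\gamma\,\mathsf E\sum_n\|\mathbf x_n-\bar{\mathbf x}\|^2\le\frac\lambda2\|\bar{\mathbf x}\|^2+CN\tau+\mathsf E\sum_n\Big(\langle\mathbf b_n(\mathbf x_n)\mid\bar{\mathbf x}-\mathbf x_n\rangle+\frac{\|G\mathbf x_n-\tilde G_n(\mathbf x_n)\|^2+2\|\boldsymbol\xi_n\|^2}\lambda-\frac{q_n}2\Big).$$

We split the last sum among the rules. The tested sets $I_k$ at iteration $n$ are disjoint. Hence $\|\boldsymbol\xi_n\|^2$ is the sum of the corresponding $|\xi_i|^2$, and $(\mathbf x_n+\boldsymbol\xi_n)_{I_k}=x_i+\xi_i$ for each tested call. By (5), $q_n/2$ is at least the sum of $D_k(x_i+\xi_i)/(24\Lambda)$ over these calls. A component that activates no rule has a prediction error of at most $\tau$.

We now add (6) over all $k$ and all $\Lambda+1$ radii. Since $\sum_k|\bar{\mathbf x}_{I_k}|^2\le d\|\bar{\mathbf x}\|^2$ and $m\tau^2/\lambda\le\tau$, the last sum has expectation at most $C\lambda\Lambda^3\|\bar{\mathbf x}\|^2+N\tau$. By convexity, and after undoing the translation, a cycle started at $\mathbf x^-\in X$ returns $\mathbf x^+\in X$ such that
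$$\mathsf E\|\mathbf x^+-\bar{\mathbf x}\|^2\le\frac{C_2\lambda\Lambda^3}{\gamma N}\|\mathbf x^--\bar{\mathbf x}\|^2+\frac{C_2\tau}\gamma ,\tag{20}$$
where $C_2$ depends only on $d$. Choose
$$\lambda=\gamma^{1/(9d+1)},\qquad\Lambda=\Big\lceil C_3\log\frac{2m}{\gamma\varepsilon}\Big\rceil,\qquad N=\Big\lceil\frac{2C_2\lambda\Lambda^3}\gamma\Big\rceil .$$
If $C_3$ is large enough, then (3) holds and $\tau+2C_2\tau/\gamma\le\varepsilon^2$. Let $X$ be the unit ball, and run $\Lambda$ cycles from the origin, each starting at the output of the previous one. By (20), the final mean square error is at most $2^{-\Lambda}+2C_2\tau/\gamma\le\varepsilon^2$. Since $\lambda^{-9d}=\lambda/\gamma=\gamma^{-\alpha}$, the evaluation count follows from (4). The remaining work is polynomial in $m$, $N$ and $1/\tau$.

(b): Set $\gamma=\varepsilon/4$ and $K_\gamma=K+\gamma\,\mathrm{Id}$, and let $\mathbf x_\gamma$ be the zero of $K_\gamma+G$. Monotonicity of $K+G$ gives $\langle\mathbf x_\gamma\mid\mathbf x_\gamma-\bar{\mathbf x}\rangle\le0$, and so $\|\mathbf x_\gamma\|\le1$. By (a), we can compute $\mathbf x$ with $\mathsf E\|\mathbf x-\mathbf x_\gamma\|\le\varepsilon/16$. Set
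$$\mathbf p:=J_{K_\gamma}(\mathbf x-G\mathbf x),\qquad\mathbf a:=\mathbf x-\mathbf p-G\mathbf x+G\mathbf p-\gamma\mathbf p .$$
Then $\mathbf a\in K\mathbf p+G\mathbf p$ and $\|\mathbf p-\mathbf x_\gamma\|\le2\|\mathbf x-\mathbf x_\gamma\|$. Therefore $\|\mathbf a\|\le8\|\mathbf x-\mathbf x_\gamma\|+\gamma$, and $\mathsf E\|\mathbf a\|\le\varepsilon$. □

## 4 A Lower Bound

We show that the gain in the exponent is at most of order $1/d$. An algorithm may now use $K$ in any way and perform arbitrary computations. In particular, it may choose arbitrary metrics. The construction combines the homogenization of Andersen and Ye [28], the polynomial designs of Nisan and Wigderson [29], and a step-by-step disclosure argument in the manner of Nemirovski [30].

**Theorem 4.1** *Let $d\ge10$. There are positive constants $c_0$, $\gamma_0$ and $\ell$, depending only on $d$, with the following property. For every $\gamma\in\,]0,\gamma_0]$, there is a finite family of instances of Problem 2.1 that share the dimension $m\le C\gamma^{-3}$, the numbers $\ell$ and $R$, the pattern, and a $\gamma\ell$-strongly monotone operator $K$.*

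*Suppose that a randomized algorithm makes on average at most $c_0\gamma^{-1+8/(d-1)}$ evaluations on each of these instances. Then, for one of them, its output $\mathbf x$ satisfies $\|\mathbf x-\bar{\mathbf x}\|\ge R/6$ with probability at least $1/2$. In particular,*
$$\mathsf E\operatorname{dist}(0,K\mathbf x+G\mathbf x)\ge\gamma\ell R/12 .$$

Taking $\gamma=13\varepsilon$, we see that the exponent in Theorem 3.1(b) cannot be smaller than $1-8/(d-1)$. The same holds in Theorem 3.1(a).

*Proof.* *Step 1: the blocks.* Write $x=(\xi,t)\in\mathbb R^{d-1}\times\mathbb R$. Let $F\colon\mathbb R^{d-1}\to\mathbb R^{d-1}$ be Lipschitzian and vanish outside the ball of radius $3$. Define
$$H_F(\xi,t):=\big(tF(\xi/t),\,-\langle\xi\mid F(\xi/t)\rangle\big)\quad\text{if }t>0,\qquad H_F(\xi,t):=0\quad\text{if }t\le0 .$$
This map is Lipschitzian, with a constant at most $C$ times that of $F$. For two such maps $F,F'$ and for $t,t'\ge0$, direct expansion gives
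$$\big\langle H_F(tu,t)-H_{F'}(t'u',t')\mid(tu,t)-(t'u',t')\big\rangle=tt'\langle Fu-F'u'\mid u-u'\rangle .\tag{21}$$
Fix one such map $F_0$ that equals the identity on the ball of radius $2$, and fix a unit vector $e$. For $\rho\in\,]0,1/6]$, $|w|\le1$ and $\sigma=\pm1$, set
$$F_{w,\sigma}(u):=F_0(u)-\sigma\max\{3\rho-|u-w|,0\}\,e .$$
The perturbation is $1$-Lipschitzian, so $F_{w,\sigma}$ is monotone on the ball of radius $2$. Moreover,
$$F_{w,\sigma}(w+\sigma\rho e)=w-\sigma\rho e .\tag{22}$$

By (21), each of the corresponding maps $H_F$ is monotone on the cone $\{|\xi|<2t\}$. To obtain monotonicity everywhere, set $h(x)=|x|-2t$ and $\varphi=\max\{h,0\}^2$. The function $\varphi$ is convex and has a Lipschitzian gradient. At a nonzero point outside that cone, $h(x)\ge|x|/10$ and
$$\nabla^2\varphi(x)=2\nabla h(x)\nabla h(x)^{\top}+\frac{2h(x)}{|x|}\Big(\mathrm{Id}-\frac{xx^{\top}}{|x|^2}\Big).$$
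This matrix is positive definite because $\langle\nabla h(x)\mid x\rangle=h(x)>0$. By homogeneity and compactness, it is uniformly so.

Hence, for a large constant $C_4$, the Jacobian of $\Gamma_F:=H_F+C_4\nabla\varphi$ has a positive semidefinite symmetric part almost everywhere, for $F=F_0$ and for every $F=F_{w,\sigma}$. These maps $\Gamma_F$ are therefore monotone. They have a common Lipschitz constant $\ell$ that depends only on $d$. They agree with $H_F$ on $\{|\xi|\le\sqrt3\,t\}$.

*Step 2: the instances.* Choose a prime $p\in[1/(2\gamma\ell),1/(\gamma\ell)]$. It is large if $\gamma_0$ is small. Let $\mathcal A$ be the set of the $p^4$ polynomials of degree at most $3$ over $\mathbb F_p$. The graphs of two distinct polynomials have at most three common points.

Set $\rho=c_1p^{-4/(d-1)}$, with $c_1\le1/6$ small enough. Then the unit ball of $\mathbb R^{d-1}$ contains points $(w_a)_{a\in\mathcal A}$ at mutual distances greater than $6\rho$. There are also sign vectors $\sigma_a\in\{\pm1\}^{\mathbb F_p}$, $a\in\mathcal A$, any two of which differ in at least $p/4$ places. Indeed, by Hoeffding's inequality, a random choice fails with probability at most $p^8\exp(-p/8)<1$. Set
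$$N:=\lfloor p\rho^2/108\rfloor,\qquad T:=2N+1,\qquad R^2:=3pT .$$
Since $d\ge10$, we have $N\ge1$ for small $\gamma_0$, and $N$ is of order $\gamma^{-1+8/(d-1)}$. Also, $p\rho^2\ge36T$.

The space consists of layers $j=0,\dots,T-1$. Each layer has $p^2$ blocks $\mathbb R^d$, indexed by $\mathbb F_p^2$. Thus $m=dp^2T\le C\gamma^{-3}$. Fix $a_0\in\mathcal A$. An instance is indexed by a path $\omega=(a_1,\dots,a_T)\in\mathcal A^T$.

In layer $j$, call the blocks $(i,a_j(i))$, $i\in\mathbb F_p$, *active*. On such a block, with $\sigma=\sigma_{a_{j+1}}(i)$, let $G^\omega$ act as $\Gamma_F$ for $F=F_{w_{a_j},\sigma}$, and let $\mathbf x^\omega$ equal $(w_{a_j}+\sigma\rho e,1)$. On every other block, let $G^\omega$ act as $\Gamma_{F_0}$, and let $\mathbf x^\omega$ vanish. Then $G^\omega$ is monotone, $\ell$-Lipschitzian and $d$-sparse, and $\|\mathbf x^\omega\|\le R$.

Let $\omega\ne\omega'$. We compute $\langle G^\omega\mathbf x^\omega-G^{\omega'}\mathbf x^{\omega'}\mid\mathbf x^\omega-\mathbf x^{\omega'}\rangle$ by (21) and (22). Only the blocks that are active for both paths contribute.

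- If $a_j=a_j'$, each active block of layer $j$ contributes $-4\rho^2$ when the two signs differ, and $0$ otherwise. The layer just before the first disagreement of the paths therefore contributes at most $-p\rho^2\le-36T$.
- If $a_j\ne a'_j$, at most three blocks of layer $j$ contribute, each at most $(2+2\rho)^2\le6$.

The total is at most $-18T$, whereas $\|\mathbf x^\omega-\mathbf x^{\omega'}\|^2\le12pT$. Consequently, the set of pairs $(\mathbf x^\omega,\,-G^\omega\mathbf x^\omega-\mathbf x^\omega/p)$ is monotone. Let $K_0$ be a maximally monotone extension of it, and set $K=K_0+\mathrm{Id}/p$. Then $K$ is $\gamma\ell$-strongly monotone, and $\mathbf x^\omega$ is the unique zero of $K+G^\omega$ for every $\omega$.

*Step 3: each evaluation reveals one layer.* Draw $a_1,\dots,a_T$ independently and uniformly. Fix the random seed of the algorithm, and stop it if it attempts more than $N$ evaluations. Consider a simulated run in which the $n$th query is answered with $G^\omega$ on the layers $j<n$ and with $\Gamma_{F_0}$ on all other blocks. In this run, the $n$th query depends only on $a_0,\dots,a_{n-1}$, and the output depends only on $a_0,\dots,a_N$.

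The $n$th simulated answer is correct unless, in some layer $j\ge n$, a block of the query has the form $(tu,t)$ with $t>0$ and $|u-w_{a_j}|<3\rho$. Each block has this form for at most one value of $a_j$, and $a_j$ is independent of the query. The two runs therefore coincide except with probability at most $NTp^2/p^4$.

In layer $j$, the last coordinates of the blocks of $\mathbf x^\omega$ form the indicator vector of the graph of $a_j$. Distinct indicator vectors are at distance at least $\sqrt{2(p-3)}\ge\sqrt p$. Hence at most one of them is at distance less than $\sqrt p/2$ from the corresponding part of the simulated output $\mathbf x$. We apply this to the $N$ layers $j>N$. Except with probability at most $N/p^4$,
$$\|\mathbf x-\mathbf x^\omega\|^2\ge Np/4\ge R^2/36 .$$

Since $T\le p/36$, the two exceptional probabilities add up to less than $1/4$. Choose $c_0$ so that the expected number of evaluations is at most $N/4$. Then the algorithm is stopped with probability at most $1/4$. Averaging over the seed and the path gives an instance with the stated error probability. The bound on the residual follows from strong monotonicity. □

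**Remark 4.1** The operator $K$ in this proof is nonlinear and dense. We do not claim the same lower bound for $K=0$, or for the special operators $K$ of the next section.

## 5 Application to Fixed Points and Coupled Systems

For general nonexpansive operators, the residual $O(R/n)$ of Halpern's iteration [11] is optimal among deterministic methods [15]. Sparsity allows a better order.

**Corollary 5.1** *Let $T\colon\mathbb R^m\to\mathbb R^m$ be nonexpansive and $d$-sparse, with a known pattern and a fixed point of norm at most a known number $R$. Let $\varepsilon\in\,]0,1]$. A random point $\mathbf p$ with $\mathsf E\|\mathbf p-T\mathbf p\|\le\varepsilon R$ can be computed with at most $C\varepsilon^{-1+1/(9d+10)}\log^4(2m/\varepsilon)$ evaluations of $T$ on average.*

*Proof.* The operator $G=\mathrm{Id}-T$ is monotone, $2$-Lipschitzian and $(d+1)$-sparse. Apply Theorem 3.1(b) with $K=0$ and accuracy $\varepsilon/2$. □

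We turn to the finite-dimensional case of [6, Problem 2.1].

**Problem 5.1** Let $(\mathcal H_i)$ and $(\mathcal G_k)$ be finite families of Euclidean spaces, with fixed orthonormal bases and total dimension $m$. Let $A_i\colon\mathcal H_i\rightrightarrows\mathcal H_i$ and $B_k\colon\mathcal G_k\rightrightarrows\mathcal G_k$ be maximally monotone, and let $z_i\in\mathcal H_i$ and $r_k\in\mathcal G_k$. Let $L\colon\bigoplus_i\mathcal H_i\to\bigoplus_k\mathcal G_k$ be linear, with $\|L\|\le\ell$. Let $\mathsf C=(\mathsf C_i)$ and $\mathsf S=(\mathsf S_k)$ be $\ell^{-1}$-cocoercive operators on $\bigoplus_i\mathcal H_i$ and $\bigoplus_k\mathcal G_k$, respectively. The problem is to find $(x,v)$ such that
$$(\forall i)\quad z_i-(L^*v)_i\in A_ix_i+\mathsf C_ix,\qquad(\forall k)\quad(Lx)_k-r_k\in B_kv_k+\mathsf S_kv .\tag{23}$$
We assume that there is a solution of norm at most a known number $R$.

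Define
$$\mathbf A(x,v)=\prod_i(A_ix_i-z_i)\times\prod_k(B_kv_k+r_k),\qquad\mathbf W(x,v)=(L^*v,-Lx),\qquad\mathbf Q(x,v)=(\mathsf Cx,\mathsf Sv).$$
Then (23) asks for a zero of $\mathbf A+\mathbf W+\mathbf Q$. An *$\varepsilon$-solution* is a random point $\mathbf p$ together with a vector $\mathbf a\in(\mathbf A+\mathbf W+\mathbf Q)\mathbf p$ such that $\mathsf E\|\mathbf a\|\le\varepsilon\ell R$.

**Corollary 5.2** *In Problem 5.1, let $\varepsilon\in\,]0,1]$, and suppose that $\mathbf Q$ is $d$-sparse with a known pattern. Then the following hold.*

(a) *An $\varepsilon$-solution can be computed with at most $C\varepsilon^{-1+1/(9d+1)}\log^4(2m/\varepsilon)$ evaluations of $\mathsf C$ and $\mathsf S$ on average, if the resolvents of $\mathbf A+\mathbf W$ are not counted.*

(b) *Suppose in addition that every $\mathcal H_i$ and $\mathcal G_k$ has dimension at most $d$, and that $L$ has a known pattern with at most $d$ entries in each row and column. Then there is $\beta<1$, depending only on $d$, such that an $\varepsilon$-solution can be computed with at most $C\varepsilon^{-\beta}\log^4(2m/\varepsilon)$ uses, on average, of each of $\mathsf C$, $\mathsf S$, $L$, $L^*$ and the resolvents of the $A_i$ and $B_k$. No other access to these operators is needed.*

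*Proof.* (a): The operator $\mathbf A+\mathbf W$ is maximally monotone. Apply Theorem 3.1(b) with $K=\mathbf A+\mathbf W$ and $G=\mathbf Q$.

(b): Set $\mathbf V(x,v)=2\ell(x,v)-(L^*v,Lx)$, so that $\ell\,\mathrm{Id}\preccurlyeq\mathbf V\preccurlyeq3\ell\,\mathrm{Id}$. Set $\mathbf T=(\mathbf V+\mathbf A+\mathbf W)^{-1}(\mathbf V-\mathbf Q)$. With $\sigma=1/(2\ell)$, the point $(x^+,v^+)=\mathbf T(x,v)$ is given by
$$x_i^+=J_{\sigma A_i}\big(x_i-\sigma((L^*v)_i+\mathsf C_ix-z_i)\big),\qquad v_k^+=J_{\sigma B_k}\big(v_k+\sigma((L(2x^+-x))_k-\mathsf S_kv-r_k)\big).$$
This is one exact, unrelaxed iteration of [6, Algorithm 3.1]. It is the composition of $J_{\mathbf V^{-1}(\mathbf A+\mathbf W)}$ and $\mathrm{Id}-\mathbf V^{-1}\mathbf Q$. Since $\mathbf Q$ is $\ell^{-1}$-cocoercive and $\|\mathbf V^{-1}\|<2/\ell$, both maps are nonexpansive in the norm induced by $\mathbf V$ [6, Lemmas 2.2 and 2.3].

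It follows that $G:=\mathbf V(\mathrm{Id}-\mathbf T)$ is monotone and $6\ell$-Lipschitzian for the Euclidean structure. Its zeros are the solutions to (23). Sparsity levels add under sums and multiply under compositions. Hence $G$ is $d'$-sparse with a known pattern, where $d'$ depends only on $d$.

Apply Theorem 3.1(b) with $K=0$ and accuracy $\varepsilon/12$. We obtain $\mathbf y$ with $\mathsf E\|G\mathbf y\|\le\varepsilon\ell R/2$. Set $\mathbf p=\mathbf T\mathbf y$ and $\mathbf a=G\mathbf y+\mathbf Q\mathbf p-\mathbf Q\mathbf y$. Then $\mathbf a\in(\mathbf A+\mathbf W+\mathbf Q)\mathbf p$, and
$$\|\mathbf a\|\le\|G\mathbf y\|+\ell\|\mathbf y-\mathbf p\|\le2\|G\mathbf y\| .$$
The claim follows with $\beta=1-1/(9d'+1)$. □

**Example 5.1** Consider an image recovery model that minimizes $\sum_i\phi_i(x_i)+\sum_k\psi_k((Lx)_k)$, where $L$ stacks a discrete gradient and a fixed number of convolutions with kernels of bounded support. Suppose that the functions $\phi_i$ and $\psi_k$ are proper, lower semicontinuous and convex, that each has a bounded number of variables, and that a primal-dual solution exists. Corollary 5.2(b) applies with $A_i=\partial\phi_i$ and $B_k=\partial\psi_k^*$. The functions need only be known through their proximity operators, and the exponent $\beta<1$ does not depend on the size of the image.

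## 6 Conclusions

For Lipschitzian monotone operators with a known pattern of bounded degree, randomized local updates of the metric reduce the number of evaluations by a power of $\varepsilon$, up to logarithms of the dimension. For Problem 2.1 with $d\ge10$, the optimal exponent lies between $1-8/(d-1)$ and $1-1/(9d+1)$.

We have not determined its exact value, or the value for $K=0$. The present algorithm saves evaluations at a high auxiliary cost, and a practical version remains to be found. It is also open whether sparsity improves the accelerated rate for the objective values in smooth convex minimization.
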